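\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\begin{center}
\LARGE On the Exact Horizon for Convergence of Moments of Autoregressive Surrogate Models
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine for how many steps an autoregression fitted by least squares can be simulated before its moments fail to converge. Fit a model of order $p$ to $n+p$ observations of a $d$-variate Gaussian series and run it for $q_n\to\infty$ steps. The output always converges in probability. For a positive integer $r$, its $r$th absolute moment converges if and only if $rq_n\le n-dp$ for all large $n$. The true coefficients play no role, and the model may be misspecified. The proof rests on a tail bound valid for all nondegenerate stationary Gaussian series: the fitted spectral radius exceeds $t>1$ with probability at most $\exp(-nJ(t)+O(\sqrt n))$, where $J(t)=\sqrt{(t-1)/(t+1)}\,\arcosh t$. We construct series showing that $J(t)$ is optimal for every $t$. A small contamination of the Gaussian innovations can reduce the admissible horizon below any given fraction of $n$.
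\end{abstract}

\section{Introduction}

Consider a stationary time series of which a finite stretch has been recorded. A common way to produce more data is to fit an autoregression and to run the fitted recursion for $q_n$ steps on fresh noise. The output $Y_n$ serves as a surrogate for an observation $X$ of the series. Steland \cite{St} showed that a surrogate which is close in probability has close moments under uniform integrability. His example is an AR(1) filter truncated at lag $q_n$, with an estimated mean and a known coefficient, and there every sequence $q_n\to\infty$ is admissible.

We ask how much of this survives when the filter itself is estimated by least squares. Closeness in probability is unaffected. But the fitted model is explosive on an event of exponentially small probability, and on this event the output is exponentially large. One would expect the balance to depend on the distance of the true model from instability. For Gaussian data it does not. The $r$th moment is infinite once $rq_n\ge n-dp+1$, and it converges whenever $rq_n$ stays a fixed amount below this bound.

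The main work is to bound the probability of an explosive fit with the correct exponential constant. Section 2 finds the best constant valid for all scalar stationary Gaussian series. Section 3 extends the bound to any order and dimension. Section 4 derives the horizon and gives non-Gaussian counterexamples. All series are centered, a prime denotes transposition, and $|\cdot|$ and $\|\cdot\|$ are the Euclidean and the operator norm.

\section{Tail bounds for scalar series}

We begin with a fit of order one.

\subsection{Explosive estimates}

Let $\calG$ be the class of centered stationary Gaussian sequences $\{y_j:j\in\Z\}$ whose finite covariance matrices are all nonsingular. The least squares autoregressive coefficient is
\[
\wh\rho_n=\sum_{j=1}^n y_jy_{j-1}\Big/\sum_{j=0}^{n-1}y_j^2 .
\]
The closest earlier result on its tails is due to Bercu, Gamboa and Rouault \cite{BGR}. For an AR(1) process with coefficient $\rho\in(-1,1)$ they prove a large deviation principle for $\wh\rho_n$, whose rate at $t>1$ is $\log(2t-\rho)$. They also show that an isolated eigenvalue can govern the large deviations of a Gaussian quadratic form, an idea we use in our lower bound. Finite-sample deviation bounds for correctly specified autoregressions are given in \cite{GR1,GR2}. For stable vector autoregressions, \cite{JSK} proves a moderate deviation principle and uses it to repair explosive estimates. The rates in these works are attached to the true model. We look for the best rate that holds throughout $\calG$.

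For $t=\cosh u\ge1$, $u\ge0$, put $\beta=e^{-u}$ and
\begin{equation}\label{J}
J(t)=\sqrt{\frac{t-1}{t+1}}\,\arcosh t=u\tanh\frac u2=\frac{1-\beta}{1+\beta}\log\frac1\beta .
\end{equation}
Set $J(t)=0$ for $0<t<1$. For $u>0$ the derivative $dJ/du=(u+\sinh u)/(1+\cosh u)$ lies in $(\tanh u,\,2\tanh u]$, and $J\le u$. Hence
\begin{equation}\label{Jprop}
1<\frac{dJ}{d\log t}\le2,\qquad t<e^{J(t)}\le\min(t^2,2t),\qquad t>1 .
\end{equation}

\subsection{The optimal exponent}

\begin{theorem}\label{ThA}
There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] For all $y\in\calG$, $n\ge1$ and $t>0$,
\[
P\Big(\sum_{j=0}^n y_j^2>t^2\sum_{j=0}^{n-1}y_j^2\Big)\le\sqrt{e(n+1)}\;t^{-n}.
\]
\item[(ii)] For all $y\in\calG$, $n\ge1$ and $t>0$,
\[
P(|\wh\rho_n|>t)\le\exp\big(C\sqrt n-(n-1)J(t)\big).
\]
\item[(iii)] For every $t>1$ and $\varepsilon>0$ there is $y\in\calG$, with a smooth and strictly positive spectral density, such that
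\[
\liminf_{n\to\infty}\frac1n\log P(\wh\rho_n>t)\ge-J(t)-\varepsilon .
\]
\end{itemize}
In particular, $n^{-1}\log\sup_{y\in\calG}P(|\wh\rho_n|>t)\to-J(t)$ for every $t>1$.
\end{theorem}

No mixing or spectral condition is needed in (i) and (ii). They apply, for instance, under long memory and to covariances that change with $n$. The series in (iii) have a high and narrow spectral peak. They produce explosive fits exponentially more often than any AR(1) process: $J(2)\approx0.76$, whereas $\log(4-\rho)>\log3\approx1.10$.

\subsection{Proofs}

We use the following facts from \cite[Chapters 1 and 2]{Si}. Let $T$ be a real positive definite Toeplitz matrix of size $N$. Let $\varphi_0,\dots,\varphi_{N-1}$ be the orthonormal polynomials, with positive leading coefficients, for the inner product in which $1,\zeta,\dots,\zeta^{N-1}$ have Gram matrix $T$. The reversed polynomials $\varphi_j^*(\zeta)=\zeta^j\varphi_j(1/\zeta)$ have no zeros in the closed unit disc, the numbers $\varphi_j^*(0)$ are nondecreasing in $j$, and
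\begin{equation}\label{det}
\det T=\prod_{j<N}\varphi_j^*(0)^{-2},\qquad (T^{-1})_{NN}=\varphi_{N-1}^*(0)^2 .
\end{equation}
With $b_\zeta=(1,\zeta,\dots,\zeta^{N-1})'$ we have $\sum_{j<N}|\varphi_j(\zeta)|^2=\bar b_\zeta'T^{-1}b_\zeta$, and the Christoffel--Darboux formula reads
\begin{equation}\label{CD}
|\varphi_j^*(\zeta)|^2=(1-|\zeta|^2)\sum_{i\le j}|\varphi_i(\zeta)|^2+|\zeta|^2|\varphi_j(\zeta)|^2 .
\end{equation}

\begin{lemma}\label{Chern}
Let $z\sim N(0,\Gamma)$ in $\R^N$ with $\Gamma$ nonsingular, let $|a|=1$, and let $s>0$ satisfy $\alpha:=s^2(1+1/N)<1$. There is $w>0$ such that $T=I+w\Gamma$ satisfies $a'T^{-1}a=\alpha$, and
\[
P\big((a'z)^2>(1-s^2)|z|^2\big)\le\sqrt N\,s^{-1}(\det T)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The function $w\mapsto a'(I+w\Gamma)^{-1}a$ decreases continuously from $1$ to $0$, so $w$ exists. Weighting $N(0,\Gamma)$ by $e^{-w|z|^2/2}$ gives $(\det T)^{-1/2}$ times the law $N(0,(I-T^{-1})/w)$. Thus the probability is at most
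\[
E\exp\Big\{\frac w2\Big(\frac{(a'z)^2}{1-s^2}-|z|^2\Big)\Big\}
=(\det T)^{-1/2}\Big(1-\frac{1-\alpha}{1-s^2}\Big)^{-1/2}.
\]
The last factor equals $\sqrt{N(1-s^2)}/s$.
\end{proof}

The next lemma is a Harnack inequality for finite Toeplitz matrices. It produces the factor $(1-\beta)/(1+\beta)$ in \eqref{J}.

\begin{lemma}\label{Harn}
Let $T\ge I$ be a real symmetric Toeplitz matrix of size $N$, let $0<\beta<\varrho<1$, and put $K=b_\beta'T^{-1}b_\beta$. Then
\[
\log\det T\ge-N\,\frac{\varrho-\beta}{\varrho+\beta}\,\log\Big(K\Big(1-\beta^2+\frac{\beta^2}N\Big)\Big)-\frac1{1-\varrho^2}.
\]
\end{lemma}

\begin{proof}
Since $T\ge I$, we have $\sum_{j<N}|\varphi_j(\zeta)|^2\le(1-|\zeta|^2)^{-1}$ in the unit disc. By \eqref{CD}, $|\varphi_j^*|^2\le1+|\varphi_j|^2$ there. So the harmonic function $u_j=-\log|\varphi_j^*|^2$ satisfies $u_j+|\varphi_j|^2\ge0$. The Poisson kernel of the circle $|\zeta|=\varrho$ at $\beta$ is at most $c=(\varrho+\beta)/(\varrho-\beta)$. Therefore
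\[
u_j(\beta)\le c\Big(u_j(0)+\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi_j(\varrho e^{i\omega})|^2\,d\omega\Big).
\]
Summing and using \eqref{det} gives $\sum_ju_j(\beta)\le c\,(\log\det T+(1-\varrho^2)^{-1})$. On the other hand, \eqref{CD} gives $N^{-1}\sum_j\varphi_j^*(\beta)^2\le K(1-\beta^2+\beta^2/N)$. By Jensen's inequality, $\sum_ju_j(\beta)\ge-N\log(K(1-\beta^2+\beta^2/N))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThA}]
Parts (i) and (ii) are trivial for $t\le1$, so let $t>1$.

(i) Take $N=n+1$, $s=1/t$, $z=(y_0,\dots,y_n)'$, and let $a$ be the last coordinate vector. The event in (i) is the one in Lemma~\ref{Chern}. If $\alpha\ge1$, then $s^N\ge e^{-1/2}$ and the claimed bound exceeds $1$. Otherwise $T$ is Toeplitz by stationarity, and \eqref{det} together with the monotonicity of $\varphi_j^*(0)$ gives $\det T\ge\alpha^{-N}$. The lemma yields the bound $\sqrt N s^{-1}\alpha^{N/2}\le\sqrt{eN}s^{N-1}$.

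(ii) By the Cauchy--Schwarz inequality, the bound in (i) also holds for $P(|\wh\rho_n|>t)$. As $e^{J(t)}\le2t$, this settles $n<16$. Let $n\ge16$. If $1-\beta<2/\sqrt n$, then $nJ(t)\le8$ and there is nothing to prove. So assume $1-\beta\ge2/\sqrt n$.

Put $z_j=y_j-\beta y_{j-1}$ and $z=(z_n,\dots,z_1)'$. Since $1+\beta^2=2\beta t$,
\begin{equation}\label{Q}
Q(y):=y_n^2-y_0^2-|z|^2=2\beta\Big(\sum_{j=1}^ny_jy_{j-1}-t\sum_{j=0}^{n-1}y_j^2\Big).
\end{equation}
Thus $\wh\rho_n>t$ means $Q(y)>0$. Take $N=n$ and $a=b_\beta/|b_\beta|$. We have $y_n=b_\beta'z+\beta^ny_0$, and maximizing over $y_0$ gives
\[
y_n^2-y_0^2\le\frac{(b_\beta'z)^2}{1-\beta^{2n}}=\frac{(a'z)^2}{1-\beta^2}.
\]
So Lemma~\ref{Chern}, with $s=\beta$, bounds $P(\wh\rho_n>t)$ by $\sqrt n\,\beta^{-1}(\det T)^{-1/2}$. Here $T\ge I$ is Toeplitz, because $\{z_j\}\in\calG$, and $K\le\beta^2(1+1/n)/(1-\beta^2)$.

Apply Lemma~\ref{Harn} with $\varrho=1-1/\sqrt n$. Our assumptions on $n$ and $\beta$ give
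\[
K\Big(1-\beta^2+\frac{\beta^2}n\Big)\le\beta^2e^{1/\sqrt n},\qquad
1\ge\frac{\varrho-\beta}{\varrho+\beta}\ge\frac{1-\beta}{1+\beta}-\frac{3\beta}{\sqrt n}.
\]
As $\beta\log(1/\beta)\le1/e$, we obtain $\frac12\log\det T\ge nJ(t)-3\sqrt n$, and also $\log(1/\beta)\le J(t)+1$. Hence
\[
P(\wh\rho_n>t)\le e\sqrt n\,\exp\big(3\sqrt n-(n-1)J(t)\big).
\]
For the lower tail, apply this to $\{(-1)^jy_j\}\in\calG$.

(iii) Integrals and inner products in this part refer to $d\omega/2\pi$ on $[-\pi,\pi]$. The Poisson kernel $P_\beta(\omega)=(1-\beta^2)/|1-\beta e^{i\omega}|^2$ equals $(1+\beta)/(1-\beta)$ at $0$. By \eqref{J}, we can choose a smooth, even, periodic function $\psi>0$, with most of its mass near $0$, such that
\[
\int\psi=J(t)+\varepsilon,\qquad\int P_\beta\psi>\log(1/\beta).
\]
Put $F=e^{2\psi}-1$ and $f=F/|1-\beta e^{i\omega}|^2$. Let $y$ be the Gaussian series with covariances $\int e^{ij\omega}f$, and let $\Gamma$ be the covariance matrix of $(y_0,\dots,y_n)$. Then $\{z_j\}$ has spectral density $F$. Diagonalize the form \eqref{Q} as $Q(y)=\sum_{j=0}^n\mu_jZ_j^2$, with independent standard normal $Z_j$ and
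\[
\mu_0=\max_{v\ne0}\frac{Q(v)}{v'\Gamma^{-1}v}.
\]

We first show that $\liminf_n\mu_0>1$. Let $\phi$ be the outer function with boundary modulus $e^{-\psi}$ and $\phi(0)>0$. It has real Taylor coefficients, both $\phi$ and $1/\phi$ are bounded, and $0<\phi(\beta)<\beta$. Let $h(\zeta)=1/(1-\beta\zeta)$ be the reproducing kernel of the Hardy space $H^2$ at $\beta$, and put $g=\phi(\beta)\phi h$. For every $\chi\in H^2$,
\[
\langle\chi,(1+F)g\rangle=\phi(\beta)\langle\chi/\phi,h\rangle=\chi(\beta).
\]
So the orthogonal projection of $Fg$ onto $H^2$ is $h-g$. Put
\[
V=\langle h-g,h\rangle=\frac{1-\phi(\beta)^2}{1-\beta^2}>1,\qquad
D=\int F|g|^2=\langle h-g,g\rangle>0 .
\]
Let $\eta_j$, $j\in\Z$, be the Fourier coefficients of $Fg/(1-\beta e^{-i\omega})$. They are real, and $\eta_j-\beta\eta_{j+1}$ are the Fourier coefficients of $Fg$. Consequently
\[
\eta_0=V,\qquad\eta_n\to0,\qquad\sum_{j\ge0}(\eta_j-\beta\eta_{j+1})^2=\int|h-g|^2=V-D .
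\]
The vector $v=(\eta_n,\dots,\eta_0)'$ therefore satisfies $Q(v)\to V^2-V+D>D$. Parseval's identity and the Cauchy--Schwarz inequality with weight $f$ give $(a'v)^2\le D\,a'\Gamma a$ for all $a\in\R^{n+1}$. This says $v'\Gamma^{-1}v\le D$. Thus $\mu_0\ge1+\delta$ for some $\delta>0$ and all large $n$.

There is $c>0$ with $P((1+\delta)Z_0^2>x)\ge ce^{-x/2}$ for all $x\ge0$. Writing $\mu_j^-=\max(-\mu_j,0)$, we get
\[
P(Q(y)>0)\ge c\,E\exp\Big(-\frac12\sum_{j\ge1}\mu_j^-Z_j^2\Big)=c\prod_{j\ge1}(1+\mu_j^-)^{-1/2}.
\]
Since $-Q(y)\le y_0^2+|z|^2$, monotonicity of eigenvalues and Fischer's determinant inequality give
\[
\prod_{j\ge1}(1+\mu_j^-)\le\det\big(I+\operatorname{Cov}((y_0,z')')\big)\le(1+Ey_0^2)\det\big(I+\operatorname{Cov}(z)\big).
\]
By Szeg\H{o}'s limit theorem \cite[Chapter 2]{Si}, $n^{-1}\log\det(I+\operatorname{Cov}(z))\to\int\log(1+F)=2J(t)+2\varepsilon$. This proves (iii).
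\end{proof}

\section{Tail bounds for vector processes}

An autoregression of any order becomes one of order one after stacking lags. We therefore turn to first order fits of vector processes.

\subsection{Preliminaries}

Let $\{x_j:j\in\Z\}$ be a centered stationary Gaussian process in $\R^k$ such that
\begin{equation}\label{nondet}
\sigma^2:=\inf_{|v|=1}\Var(v'x_0\mid v'x_j,\ j<0)>0,
\end{equation}
and put $\kappa=E|x_0|^2/\sigma^2$. Then $\kappa\ge k$, and $\{v'x_j\}\in\calG$ for every $v\ne0$. For $n\ge k$ define
\[
U=(x_0,\dots,x_{n-1}),\qquad V=(x_1,\dots,x_n),\qquad S=UU',\qquad m=n-k+1 .
\]
By Lemma~\ref{small} below, $S$ is almost surely invertible. The least squares estimate of the transition matrix is $\wh A=VU'S^{-1}$, and $\spr\wh A$ denotes its spectral radius. We also need
\[
H=(1+x_n'S^{-1}x_n)^{1/2}=\max_{|v|=1}\frac{|(U,x_n)'v|}{|U'v|}.
\]

\subsection{Tails of the spectral radius}

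\begin{theorem}\label{ThB}
There is an absolute constant $C$ such that, with $M_n=(Cn^2\kappa)^k$, the following hold for all $n\ge k$ and $t\ge1$.
\begin{itemize}
\item[(i)] $P(\spr\wh A>t)\le P(H>t)\le M_n\,t^{-(n-k+1)}$.
\item[(ii)] $P(\spr\wh A>t)\le M_n\exp\big(C\sqrt n-(n-k)J(t)\big)$.
\end{itemize}
\end{theorem}

For i.i.d.\ vectors, $H^2-1$ is Hotelling's statistic up to scaling, and $H^{-2}$ has the beta distribution with parameters $m/2$ and $k/2$. So for fixed $k$ the bound on $P(H>t)$ is exact up to a factor polynomial in $n$. The function $J$ in (ii) cannot be increased, by Theorem~\ref{ThA}(iii). We do not claim that it is the exact rate for an individual process.

\subsection{Proofs}

For $0<s\le1$ the unit sphere of $\R^k$ has an $s$-net with at most $2k(1+2/s)^{k-1}\le6^ks^{-(k-1)}$ points \cite[Proposition 2.1]{RV1}. Let $s_{\min}=\min_{|v|=1}|U'v|$, let $R^2=\sum_{j=0}^n|x_j|^2$, and put $G=R/s_{\min}\ge1$. The next lemma is a small ball argument of the kind used in \cite{FW,RV1}.

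\begin{lemma}\label{small}
For $t\ge1$ we have $P(G\ge6n\kappa t)\le2\cdot6^k(6n\kappa)^{k-1}t^{-m}$.
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$, and put $s=1/(6n\kappa t)$. Write the vector of all coordinates of $x_0,\dots,x_n$ as $BZ$, where $Z$ is standard normal in $\R^{k(n+1)}$ and $\|B\|^2\le(n+1)\kappa$. The event $\{s_{\min}\le sR\}$ depends only on $Z/|Z|$. It is thus independent of $\{|Z|^2\le2k(n+1)\}$, which has probability at least $1/2$ and implies $R\le3n\kappa$. On the intersection of the two events, some point $v$ of an $s$-net has $|U'v|\le2sR\le1/t$. By \eqref{nondet}, the density of $U'v$ is at most $(2\pi)^{-n/2}$, so $P(|U'v|\le1/t)\le t^{-n}$. Now sum over the net.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThB}]
We have $\wh AS\wh A'\le VV'\le S+x_nx_n'$. So the largest singular value of $S^{-1/2}\wh AS^{1/2}$ is at most $H$, and all others are at most $1$. Weyl's inequality between products of eigenvalues and of singular values shows that the eigenvalues $\mu_1,\dots,\mu_k$ of $\wh A$ satisfy
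\begin{equation}\label{Mahler}
\prod_{i=1}^k\max(1,|\mu_i|)\le H .
\end{equation}
This gives the first inequality in (i).

Put $\varepsilon=1/(12n)$. For $\tau\ge1$ fix a net $\mathcal N_\tau$ of mesh $\varepsilon/(6n\kappa\tau)$ with at most $6^k(72n^2\kappa\tau)^{k-1}$ points. If $G<6n\kappa\tau$, then for every unit vector $v$ there is $\wt v\in\mathcal N_\tau$ with
\begin{equation}\label{net}
|(U,x_n)'(v-\wt v)|\le\varepsilon s_{\min}\le\varepsilon|U'v| .
\end{equation}

(i) Take $\tau=t$, and suppose that $H>t$ and $G<6n\kappa t$. Applying \eqref{net} to a maximizer in the definition of $H$, we find $\wt v\in\mathcal N_t$ with
\[
\frac{|(U,x_n)'\wt v|}{|U'\wt v|}>t\,\frac{1-\varepsilon}{1+\varepsilon}\ge te^{-1/n}.
\]
By Theorem~\ref{ThA}(i), for a fixed $\wt v$ this has probability at most $e\sqrt{e(n+1)}\,t^{-n}$. Sum over the net and add the bound of Lemma~\ref{small}.

(ii) Take $\tau=e^{J(t)}$. By (i) and Lemma~\ref{small}, the events $\{H>\tau\}$ and $\{G\ge6n\kappa\tau\}$ satisfy a bound of the required form. Suppose that neither occurs and that $\wh A$ has an eigenvalue $\mu$ with $|\mu|>t$. Then $\mu$ is real, since otherwise \eqref{Mahler} would give $H\ge|\mu|^2>t^2\ge\tau$.

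Let $v$ be a real unit vector with $v'\wh A=\mu v'$, and put $a=U'v$ and $b=V'v$. Then $a'b=v'\wh ASv=\mu|a|^2$, and $|b|\le H|a|\le2t|a|$. By \eqref{net}, the vectors $\wt a=U'\wt v$ and $\wt b=V'\wt v$ are within $\varepsilon|a|$ of $a$ and $b$. Hence
\[
\frac{|\wt a'\wt b|}{|\wt a|^2}>t\,\frac{1-4\varepsilon}{(1+\varepsilon)^2}\ge te^{-1/n}.
\]
The left side is $|\wh\rho_n|$ for the scalar series $\{\wt v'x_j\}$. By \eqref{Jprop}, $J(te^{-1/n})\ge J(t)-2/n$. So Theorem~\ref{ThA}(ii) bounds the probability for a fixed $\wt v$ by $e^{2+C\sqrt n}\tau^{-(n-1)}$. Summing over $\mathcal N_\tau$ and enlarging $C$ completes the proof.
\end{proof}

\section{Applications to surrogate models: Gaussian and non-Gaussian autoregressions}

We now return to the question of how long a fitted model may be simulated.

\vskip 0.2cm
\noindent\textbf{Gaussian data}

Let $\{\xi_j:j\in\Z\}$ be a centered stationary Gaussian process in $\R^d$. Assume that it has a spectral density matrix whose eigenvalues are bounded and bounded away from zero. This holds for every stable vector autoregression with nonsingular innovations. Fix $p\ge1$, observe $\xi_{1-p},\dots,\xi_n$, and put
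\[
x_j=(\xi_j',\dots,\xi_{j-p+1}')',\qquad k=dp .
\]
Then $\wh A$ is the companion matrix of the least squares autoregression of order $p$. Its population version $A=E(x_1x_0')E(x_0x_0')^{-1}$ has $\spr A<1$, as we recall in the proof.

Let $\Psi_j$ and $\wh\Psi_j$ be the upper left $d\times d$ blocks of $A^j$ and $\wh A^j$. Let $\epsilon_j$, $j\in\Z$, be i.i.d.\ $N(0,\Sigma)$ and independent of the data, with $\Sigma$ nonsingular. The target and the surrogate are
\begin{equation}\label{XY}
X(\lambda)=\sum_{j=0}^\infty\Psi_j\epsilon_{\lambda-j},\qquad
Y_n(\lambda)=\sum_{j=0}^{q_n}\wh\Psi_j\epsilon_{\lambda-j},\qquad\lambda\in\Z .
\end{equation}
If the data follow an autoregression of order at most $p$ with innovation covariance $\Sigma$, then $X$ is an independent copy of $\xi$. The law of $(X(\lambda),Y_n(\lambda))$ does not depend on $\lambda$. This is the marginal stationarity condition of \cite[Theorem 3.1]{St}, and it makes all moment bounds below uniform in $\lambda$.

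\begin{theorem}\label{ThC}
Let $0<r<\infty$, and let $q_n\to\infty$ be positive integers.
\begin{itemize}
\item[(i)] $Y_n(\lambda)\to X(\lambda)$ in probability.
\item[(ii)] For every $n\ge dp$, $E|Y_n(\lambda)|^r=\infty$ if and only if $rq_n\ge n-dp+1$.
\item[(iii)] If $\liminf_n(n-dp+1-rq_n)>0$, then for every $\gamma\in(\spr A,1)$,
\[
\big(E|X(\lambda)-Y_n(\lambda)|^r\big)^{1/r}=O\big(n^{-1/2}+\gamma^{q_n}\big).
\]
\end{itemize}
In particular, for a positive integer $r$, $E|Y_n(\lambda)|^r\to E|X(\lambda)|^r$ if and only if $rq_n\le n-dp$ for all large $n$.
\end{theorem}

For example, the mean squared error is $O(1/n)$ at $q_n=\lfloor(n-dp)/2\rfloor$ and infinite one step later.

For the Gaussian AR(1) model, the existence threshold in (ii) is classical: Hoque, Magnus and Pesaran \cite{HMP} found it for the mean squared forecast error. Convergence of moments of a fixed order is treated in \cite{BP,FW,CI}, and forecasts at a fixed horizon in \cite{FH,SH}. Part (iii) requires moments of $\wh A$ of order $n-O(1)$. Small ball bounds of the form $C^nt^{-n}$ give these only up to an exponential factor, which is why Theorem~\ref{ThB} is needed.

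\vskip 0.2cm
\noindent\textbf{Non-Gaussian data}

The example in \cite{St} asks only for innovations with a finite fourth moment. Once the coefficient is estimated, their law matters. Let $d=p=1$, and let $\xi$ be a stationary AR(1) process with coefficient $\rho\in(-1,1)$ and i.i.d.\ innovations. In \eqref{XY}, let $\{\epsilon_j\}$ be an independent copy of these innovations.

\begin{theorem}\label{ThD}
Let $0<r<\infty$. In each of the following cases $Y_n(\lambda)\to X(\lambda)$ in probability, while $E|Y_n(\lambda)|^r\to\infty$.
\begin{itemize}
\item[(i)] The innovations have Student's law with at least five degrees of freedom, and $q_n/\log n\to\infty$.
\item[(ii)] The innovations have density $e^{-|x|}/2$, and $q_n/\sqrt n\to\infty$.
\item[(iii)] $q_n\ge\theta n$ for a given $\theta>0$, and the innovations have law $(1-\delta)N(0,1)+\delta N(0,1/\delta)$ with $0<\delta<\delta_0(\theta,r,\rho)$.
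\end{itemize}
\end{theorem}

The laws in (iii) are smooth, sub-Gaussian and arbitrarily close to $N(0,1)$ in total variation. So these properties do not suffice for the conclusion of Theorem~\ref{ThC}(iii), even with $n$ replaced by a fixed fraction of $n$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{ThC}]
Write $q=q_n$ and $m=n-k+1$. Constants may now depend on the process, $p$, $\Sigma$, $r$ and $\gamma$.

\emph{Step 1: the assumptions.} For a unit vector $v$, the spectral density of $\{v'x_j\}$ is at least $c|\pi(e^{i\omega})|^2$, where $\pi$ is a polynomial of degree less than $p$ with a coefficient of modulus at least $k^{-1/2}$. By Jensen's formula and Vieta's formulas, the geometric mean of $|\pi|$ on the circle is at least $2^{-p}k^{-1/2}$. Kolmogorov's formula for the prediction variance now gives \eqref{nondet}.

Suppose that $v'A=\mu v'$ for a complex $v\ne0$ and $|\mu|\ge1$. Since $x_1-Ax_0$ is uncorrelated with $x_0$,
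\[
E|v'x_1-\mu v'x_0|^2=(1-|\mu|^2)E|v'x_0|^2\le0 .
\]
This gives a nontrivial linear relation among finitely many $\xi_j$, which the lower spectral bound excludes. So $\spr A<1$.

\emph{Step 2: proof of (i).} Given the data, $X(\lambda)-Y_n(\lambda)$ is centered Gaussian, and its conditional $r$th absolute moment is at most $C(\Delta+\gamma^q)^r$, where
\[
\Delta=\sum_{j=0}^q\|\wh A^j-A^j\| .
\]
The entries of $S/n$ and $VU'/n$ are quadratic forms in a standard Gaussian vector, with matrices of operator norm $O(1/n)$ and Hilbert--Schmidt norm $O(n^{-1/2})$. The Hanson--Wright inequality \cite{RV2} and the invertibility of $E(x_0x_0')$ give
\begin{equation}\label{HW}
P(\|\wh A-A\|>u)\le Ce^{-cnu^2},\qquad0<u\le1 .
\end{equation}
By Cauchy's formula on the circle of radius $\gamma$, there is $u_0\in(0,1]$ such that $\|\wh A^j-A^j\|\le C\gamma^j\|\wh A-A\|$ for all $j$, outside the event $B_n=\{\|\wh A-A\|>u_0\}$. Therefore, for some $c_0>0$,
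\begin{equation}\label{good}
E(\Delta^r;B_n^c)\le Cn^{-r/2},\qquad P(B_n)\le Ce^{-c_0n}.
\end{equation}
This proves (i).

\emph{Step 3: proof of (iii).} Choose $\eta\in(0,1]$ with $rq\le\nu:=m-\eta$ for all large $n$. By \eqref{good}, it suffices to show that $E(W^r;B_n)$ is exponentially small, where $W=\sum_{j\le q}\|\wh A^j\|$.

Put $\Theta=\max(1,\spr\wh A)$. Since $\|\wh A\|\le\|V\|/s_{\min}\le G$, we have $1\le\Theta\le G$. A Schur form of $\wh A$ is the sum of a diagonal matrix of norm at most $\Theta$ and a strictly triangular matrix of norm at most $2G$. Products with $k$ or more factors of the second kind vanish. So
\[
\|\wh A^j\|\le\sum_{i<k}\binom ji(2G)^i\Theta^{j-i},
\qquad\text{and hence}\qquad
W^r\le n^CG^{rk}\Theta^{\nu-rk}
\]
for large $n$. Lemma~\ref{small} gives $EG^\nu\le(6n\kappa)^\nu(1+n^C/\eta)$. Once $\nu\ge2rk$, H\"older's inequality yields
\begin{equation}\label{Hold}
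E(W^r;B_n)\le n^C(EG^\nu)^{rk/\nu}E(\Theta^\nu;B_n)^{1-rk/\nu}\le n^{C'}E(\Theta^\nu;B_n)^{1-rk/\nu}.
\end{equation}

Let $t_0=e^{c_0/2}$ and $\theta_0=J(t_0)-\log t_0$. By \eqref{Jprop}, $\theta_0>0$ and $J(t)\ge\log t+\theta_0$ for $t\ge t_0$. Take the geometric mean of the bounds (i) and (ii) of Theorem~\ref{ThB}, with weights $1-\eta/2$ and $\eta/2$. This gives
\[
P(\Theta>t)\le\varepsilon_nt^{-m+\eta/2}\quad(t\ge t_0),\qquad
\varepsilon_n=M_n\exp\Big(\frac\eta2\big(C\sqrt n-(n-k)\theta_0\big)\Big).
\]
Consequently
\[
E(\Theta^\nu;B_n)\le t_0^\nu P(B_n)+\nu\varepsilon_n\int_{t_0}^\infty t^{-1-\eta/2}\,dt\le Ce^{-c_0n/2}+\frac{2n\varepsilon_n}\eta .
\]
This is exponentially small, and by \eqref{Hold} so is $E(W^r;B_n)$.

\emph{Step 4: proof of (ii).} Here $n\ge k$ and $q$ are fixed, and constants may depend on them. We have $E|Y_n(\lambda)|^r\le C\,EG^{rq}$, which is finite for $rq<m$ by Lemma~\ref{small}. Conditioning on the data also gives $E|Y_n(\lambda)|^r\ge c\,E\|\wh\Psi_q\|^r$. It remains to show that this is infinite for $rq\ge m$.

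Split $x_j=(u_j,\wt x_j')'$ with $u_j\in\R$, and put $\wt U=(\wt x_0,\dots,\wt x_{n-1})$. For $k=1$ the terms involving $\wt x_j$ are absent. Define a data set $w^\circ\in\R^{d(n+p)}$ by setting
\[
x_j=\sum_{l=1}^{k-1}l^{dj}\,(1,l^{-1},\dots,l^{-(k-1)})',\qquad0\le j\le n,
\]
which respects the stacking of lags, and then adding $1$ to $u_n$. By Vandermonde's determinant, $\wt x_0,\dots,\wt x_{k-2}$ are linearly independent, and there is $b^\circ$ with $u_j={b^\circ}'\wt x_j$ for $j<n$ and $u_n={b^\circ}'\wt x_n+1$.

For data $w$ near $w^\circ$, let $b$ be the least squares coefficient of $u_j$ on $\wt x_j$ over $0\le j<n$. Put $e_j=u_j-b'\wt x_j$ for $0\le j\le n$, and
\[
e=(e_0,\dots,e_{n-1})',\qquad\bar e=(e_{k-1},\dots,e_{n-1})'\in\R^m .
\]
These are smooth functions of $w$, with $e=0$ and $e_n=1$ at $w^\circ$. The normal equations $\wt Ue=0$ determine $e$ from $\bar e$, so $|e|\le C|\bar e|$ near $w^\circ$.

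The map $w\mapsto\bar e$ is a submersion at $w^\circ$. Indeed, $e=\Pi(w)\ell(w)$, where $\Pi(w)$ is the orthogonal projection onto $\ker\wt U$ and $\ell(w)=(u_j-{b^\circ}'\wt x_j)_{0\le j<n}$. The linear map $\ell$ vanishes at $w^\circ$. It is onto $\R^n$, being unit triangular in $u_0,\dots,u_{n-1}$. So the differential of $e$ at $w^\circ$ is onto $\ker\wt U$, which the last $m$ coordinates map isomorphically to $\R^m$.

The data have a continuous positive density. Hence, for a small fixed neighbourhood $\mathcal O$ of $w^\circ$ and all small $s>0$, the event
\[
D_s=\{w\in\mathcal O:\ |\bar e|\le s,\ |e_{n-1}|\ge s/2\}
\]
has probability at least $cs^m$. Put $a=(1,-b')'$, so that $a'U=e'$ and $a'V=(e_1,\dots,e_n)$. Regressing $V$ on the orthogonal blocks $e'$ and $\wt U$ gives, uniformly on these events,
\[
\wh A=\frac{Ve\,a'}{|e|^2}+O(1),\qquad
\tr\wh A=\frac{\sum_{j=1}^ne_je_{j-1}}{|e|^2}+O(1)=\frac{e_ne_{n-1}}{|e|^2}+O(1).
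\]
Thus $\|\wh A\|\le C/s$ and $|\tr\wh A|\ge c/s$ on $D_s$.

Let $\wh A_1,\dots,\wh A_p$ be the blocks in the first block row of $\wh A$. Then $\tr\wh A=\tr\wh A_1$, and the recursion $\wh\Psi_j=\sum_{i=1}^{\min(j,p)}\wh A_i\wh\Psi_{j-i}$ gives $\wh\Psi_q=\wh A_1^q+O(s^{-(q-1)})$. Since $\|\wh A_1^q\|\ge(|\tr\wh A_1|/d)^q$, we obtain $\|\wh\Psi_q\|\ge cs^{-q}$ on $D_s$ for small $s$. The events $D_s$ with $s=3^{-l}$ are disjoint, so
\[
E\|\wh\Psi_q\|^r\ge c\sum_{l\ge l_0}3^{l(rq-m)}=\infty\qquad\text{if }rq\ge m .
\]
The last assertion of the theorem follows from (ii) and (iii), because $m-rq$ is then an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThD}]
By the ergodic theorem, $\wh\rho_n\to\rho$ almost surely. Hence $\sum_{j\ge0}|\wh\rho_n^{\,j}-\rho^j|\to0$, which gives the convergence in probability.

All three innovation laws have variance at most $2$. Let $n\ge2$ and $L=2\sqrt{n/(1-\rho^2)}$. By Markov's inequality, $\sum_{j=0}^{n-2}\xi_j^2\le L^2$ with probability at least $1/2$. Suppose that this holds, that the innovation at time $n-1$ has modulus in $[2L,3L]$, and that the one at time $n$ has modulus at least $28L$. Then $L\le|\xi_{n-1}|\le4L$, $|\xi_n|\ge24L$ and $\sum_{j=0}^{n-1}\xi_j^2\le2\xi_{n-1}^2$. It follows that
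\[
|\wh\rho_n|\ge\frac{|\xi_n|}{2|\xi_{n-1}|}-1\ge2 .
\]
Condition on everything except $\epsilon_{\lambda-q_n}$ and use $\inf_aE|\epsilon_0-a|^r>0$. This gives
\[
E|Y_n(\lambda)|^r\ge c\,2^{rq_n}\,P(2L\le|\epsilon_0|\le3L)\,P(|\epsilon_0|\ge28L).
\]
For large $n$, the product of the two probabilities is at least $n^{-C}$ in case (i), at least $e^{-C\sqrt n}$ in case (ii), and at least $\exp(-1600\,\delta n/(1-\rho^2))$ in case (iii). The right side therefore tends to infinity, in the last case provided that $1600\,\delta<(1-\rho^2)r\theta\log2$.
\end{proof}

\end{document}
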